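\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{No Regularizer Can Replace Self-Distillation in Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model retrained on its own predictions often generalizes better than the original. The standard account, due to Mobahi, Farajtabar and Bartlett, is that retraining amplifies the $\ell_2$ regularizer. This suggests that a better regularizer would give the same gain in a single fit. We prove that it would not. We first determine what regularization can do for least squares in a finite-dimensional Hilbert space of features. For every training set and every penalty, convex or not, the test risk averaged over orientations of the feature space is at least the smallest risk on the ridge curve. This inequality has no constant factor and no error term. In high dimension an approximate version holds along the entire regularization path, and so covers tuning by an oracle. We then show that plain self-distillation crosses this barrier. In a Gaussian regression problem it attains risk $O(\log^2 n/n)$, while every regularizer has risk $\Omega(1/\sqrt n)$. In a classification problem with bounded label noise, under square or cross-entropy loss, it approaches the Bayes classifier, while every regularizer stays near chance however large the sample is.
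\end{abstract}

\section{Introduction}

\paragraph{Knowledge Distillation.} In knowledge distillation a student is trained on the predictions of a teacher \cite{HVD}. The student can outperform the teacher even when the two have the same architecture and see the same inputs \cite{BAN}. This case is known as \emph{self-distillation}.

\paragraph{Self-Distillation.} Mobahi, Farajtabar and Bartlett \cite{MFB} analyzed the process for regression in a Hilbert space. They showed that it is a power iteration which suppresses the weak eigendirections of the Gram matrix, and they interpreted this as amplified regularization. They also wrote each student as a single kernel ridge regression, with a kernel built from the training data. Later work established gains over the teacher or over tuned ridge regression \cite{DS,PDO,DPR}, and optimality among spectral shrinkage estimators \cite{LMS}. These gains are obtained by mixing the original labels back in with tuned weights. A label-averaging account is given in \cite{JC}.

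All of this leaves a basic question open. Is self-distillation only a roundabout way of reaching a better regularizer? The competitors include $\ell_p$ and nonconvex penalties, hard constraints, description lengths, and the penalty that weight decay induces under any reparametrization of the model. Most of them are not spectral estimators.

\paragraph{Limits of Regularization.} The closest earlier results concern stochastic gradient descent (SGD). Dauber et al.\ \cite{DFKL} showed that its output need not minimize any admissible regularized objective. Kale, Sekhari and Sridharan \cite{KSS} constructed problems on which SGD succeeds and every regularizer fails, using specially designed nonconvex sample losses. Like these works, we compare models by loss and penalty simultaneously. Our losses are the standard convex ones, and our main bound holds for every training set.

For least squares, early-stopped gradient descent dominates the $\ell_2$ penalty \cite{WBKLY}, as does principal component regression in fixed design \cite{DFKU}. Asymptotic barriers for convex penalties are known for Gaussian and rotationally invariant designs \cite{CM,TYR}. For isotropic Gaussian inputs, ridge regression is asymptotically minimax over spheres among \emph{all} estimators \cite{Dic}, which leaves no room for a separation. We allow the target to be aligned with the inputs in any way. Ridge regression can then be far from the best estimator, yet it turns out to remain the best regularizer.

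\paragraph{Contributions.} A regularizer can always win if it is told the answer. We therefore present each problem in a uniformly random orientation, which has no effect on self-distillation. We keep the model space fixed, as self-distillation does. Nothing else is assumed about the regularizer.
\begin{itemize}
\item \textbf{No regularizer beats the ridge curve}, on any training set and in any dimension (Theorem~\ref{th:exact}). With fixed design and Gaussian noise, ordinary tuned ridge regression is optimal with leading constant one (Theorem~\ref{th:fixed}).
\item In high dimension the barrier holds \textbf{along the whole regularization path} (Theorem~\ref{th:path}).
\item \textbf{Self-distillation improves the rate of every regularizer.} In a Gaussian problem where the best regularizer has rate $n^{-1/2}$, one round gives $n^{-2/3}$ and $t$ rounds give $n^{-(t+1)/(t+2)}$. The constant-tolerance scheme of \cite{MFB} gives $\log^2n/n$ (Theorem~\ref{th:reg}).
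\item In classification the gap is between \textbf{near-Bayes and near-chance accuracy}, and more data need not close it (Theorem~\ref{th:class}). This includes the cross-entropy loss, whose study was proposed in \cite{MFB}.
\end{itemize}
Our students never see the original labels or any new input.

\paragraph{Organization.} Section~\ref{sec:setup} defines the procedures being compared. Section~\ref{sec:limits} bounds what any regularizer can achieve, and Section~\ref{sec:sd} shows that self-distillation achieves more. Section~\ref{sec:example} computes the gain for spline-type spectra.

\paragraph{Supplemental.} The main text states the results and explains the ideas. The appendix proves them in the same order.

\section{Problem Setup}\label{sec:setup}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|w\|_T^2\triangleq w^\top Tw$, and $\cos(w,v)\triangleq\ip wv/(\|w\|\|v\|)$. The letters $C$ and $\kappa$ denote positive absolute constants, and $C_\delta$ depends only on $\delta$. Their values may change from line to line.

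The training set is $\mathcal D=\{(x_k,y_k)\}_{k=1}^n$. Here $x_k\in\R^d$, $d\ge3$, is the image of the $k$th input under any fixed feature map. Models have the form $x\mapsto\ip wx$. Let $X$ have rows $x_k^\top$, and set $\Sigma\triangleq X^\top X/n$ and $b\triangleq X^\top y/n$. Unless we say otherwise, the loss is
\begin{equation}
L(w)\triangleq\tfrac1n\|Xw-y\|^2=w^\top\Sigma w-2\ip bw+L(0).
\end{equation}

\subsection{The Ridge Curve}

Write $b=\sum_{i=1}^m\beta_ie_i$, where $\beta_i>0$ and the $e_i$ are unit eigenvectors of $\Sigma$ with distinct eigenvalues $s_i>0$. The \emph{ridge curve} is
\begin{equation}
w_c\triangleq\sum_{i=1}^m\frac{\beta_i}{s_i+c}\,e_i,\qquad c\in\R\setminus\{-s_1,\dots,-s_m\}.
\end{equation}
Negative $c$ is allowed. When $\Sigma+cI\succ0$, the point $w_c$ minimizes $L(w)+c\|w\|^2$.

\subsection{Arbitrary Regularizers}

A \emph{regularizer} is any function $R:\R^d\to\R\cup\{+\infty\}$. Let $O$ be a uniformly random orthogonal matrix, independent of $\mathcal D$. The learner is trained and tested on the inputs $Ox$. Expressed in the original coordinates, its penalized solution is
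\begin{equation}\label{eq:pen}
\hat w_O\in\arg\min_w\ L(w)+R(Ow).
\end{equation}
Whenever we use (\ref{eq:pen}), we assume that a finite minimum is attained. We also assume that ties are broken by a rule that sees only the objective, so that $O\hat w_O$ is a measurable function of $(O\Sigma O^\top,Ob)$.

The regularizer may depend on $\mathcal D$ and on the test distribution, but not on $O$. In particular, both its shape and its strength may be tuned using the Gram matrix and the labels. The families of distributions in Section~\ref{sec:sd} are closed under rotation. Our lower bounds there are thus also worst-case lower bounds for any regularizer chosen in advance.

\subsection{The Regularization Path}

A strength chosen by cross-validation can depend on $O$. To cover every method of tuning, define the \emph{regularization path}
\begin{equation}
\mathcal P_O\triangleq\{w:\ R(Ow)<\infty,\text{ and no }w'\text{ has }R(Ow')\le R(Ow)\text{ and }L(w')<L(w)\}.
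\end{equation}
It contains the penalized solutions for all positive multiples of $R$, and the minimizers of the loss under all constraints $R\le\rho$. It also contains the minimizers of $R$ under $L\le\epsilon$, which is the formulation of \cite{MFB}, provided ties go to the smaller loss.\footnote{We do not assume that $R$ is measurable. Failure probabilities over $O$ are outer probabilities, taken conditionally on $\mathcal D$.}

\section{Limits of Regularization}\label{sec:limits}

\subsection{Optimality of the Ridge Curve}

Under the square loss, excess test risk has the form $q(w)=\|w-w^*\|_T^2$. Here $T$ is the second moment matrix of the test inputs and $w^*$ is the best model.

\begin{theorem}\label{th:exact}
Let $\mathcal D$ and $w^*$ be arbitrary, and let $T\succeq0$ have a range containing $x_1,\dots,x_n$. For every regularizer,
\begin{equation}
\E_O\,q(\hat w_O)\ \ge\ \inf_c\,q(w_c).
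\end{equation}
\end{theorem}

The range condition holds almost surely when training and test inputs have the same law. The penalty $c\|w\|^2$ gives equality whenever the best $c$ satisfies $\Sigma+cI\succ0$. Thus a penalty can beat the ridge curve only by being well oriented, as $\ell_1$ is for a sparse target \cite{Ng}. Its shape alone is of no help.

The proof has two ingredients. The law of the optimal value in (\ref{eq:pen}) is unchanged by a fixed rotation, so no fixed rotation of $\hat w_O$ can lower its expected loss. This forces certain quadratic polynomials in $\hat w_O$ to have mean zero, whatever $R$ is. These polynomials turn out to be exactly the equations of the ridge curve. Modulo these equations, a quadratic that is nonnegative on the curve is a sum of squares. The last fact is a classical property of rational normal curves; see \cite{BSV}.

The infimum in Theorem~\ref{th:exact} is taken after seeing the labels, and it includes negative $c$. In fixed design these freedoms are worth very little.

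\begin{theorem}\label{th:fixed}
Fix any $X$ and $w^*$. Let $y=Xw^*+\sigma\zeta$ with $\zeta\sim N(0,I_n)$, and let $q(w)=\|w-w^*\|_\Sigma^2$. Put $r^*\triangleq\inf_{c\ge0}\E\,q(w_c)$. For every regularizer,
\begin{equation}
\E\,q(\hat w_O)\ \ge\ r^*-5\sigma\sqrt{r^*/n}.
\end{equation}
\end{theorem}

The right side is $(1-o(1))r^*$ whenever $nr^*/\sigma^2\to\infty$, that is, in every nonparametric regime.

\subsection{Tuning by an Oracle}

For the whole path we need a statement that holds with high probability. The next proposition excludes any set of models whose loss can be lowered by one common rotation. It holds for every loss.

\begin{proposition}\label{pr:ex}
Let $L:\R^d\to\R$ be any function, $\mathcal A\subset\R^d$, $Q\in SO(d)$ and $\eta,\Delta>0$. Suppose that $\sup_{\mathcal A}L-\inf_{\mathcal A}L\le M\Delta$, and that
\begin{equation}
L(Q'w)\le L(w)-\Delta\quad\text{for all }w\in\mathcal A\text{ and all orthogonal }Q'\text{ with }\|Q'-Q\|\le\eta.
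\end{equation}
Then for every regularizer, $\Pr(\mathcal P_O\cap\mathcal A\ne\emptyset)\le3(M+1)e^{-\kappa\eta^2d}$.
\end{proposition}

The proof uses concentration on the orthogonal group, in the manner of Gromov and Milman \cite{GM}. It uses only the order of the values of $R$, which is why $R$ needs no regularity. For the square loss it has the following consequence.

\begin{theorem}\label{th:path}
Let $\mathcal D$ be arbitrary, and let $q:\R^d\to\R$ be convex and $1$-Lipschitz. Let $r>0$, $0<\eta<1/2$ and $d\ge C\eta^{-8}$, and put $\Lambda\triangleq r^2\|\Sigma\|+r\|b\|$. For every regularizer, the following holds with probability at least $1-e^{-\kappa\eta^2d}$. For each $w\in\mathcal P_O$ with $\|w\|\le r$, there is a $u$ with $\|u\|\le\|w\|$ such that
\begin{equation}
q(u)\le q(w)+3\eta r,\qquad L(u)\le\min_{\|u'\|=\|u\|}L(u')+16\eta\Lambda.
\end{equation}
\end{theorem}

The minimizers of $L$ on spheres are the solutions of $(\Sigma+cI)u=b$ with $\Sigma+cI\succeq0$ \cite{MS}. Moreover, if $\|u\|=\|w_c\|$ and $\Sigma+cI\succ0$, then $L(u)-L(w_c)=\|u-w_c\|^2_{\Sigma+cI}$. So each point of the path is matched in test risk by an approximate ridge solution.

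\section{Self-Distillation}\label{sec:sd}

Self-distillation starts from the label vector $\mathbf y_0=y$. Round $t$ fits a ridge model $w^{(t)}$ to $\mathbf y_t$ and passes on $\mathbf y_{t+1}=Xw^{(t)}$. Thus
\begin{equation}\label{eq:sd}
w^{(0)}=(\Sigma+c_0I)^{-1}b,\qquad w^{(t)}=(\Sigma+c_tI)^{-1}\Sigma\,w^{(t-1)}.
\end{equation}
In the \emph{constant-tolerance scheme} of \cite{MFB}, $w^{(t)}$ has least norm subject to $\|Xw-\mathbf y_t\|^2\le n\epsilon$. If $XX^\top\succ0$ and $\|\mathbf y_t\|^2>n\epsilon$, this is (\ref{eq:sd}) with the $c_t>0$ that makes the constraint tight. Both versions commute with rotations, so their risk does not depend on $O$.

A regularized fit judges a model through the single number $L(w)$. Self-distillation applies $\Sigma$ again in every round, and so it can use the geometry of the inputs. We now quantify the difference.

\subsection{Faster Rates in Regression}

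Let $d=5n$, $0<\tau\le1/10$ and $1\le\sigma\le1/\tau$. For a unit vector $v$, draw the samples independently from
\begin{equation}\label{eq:model}
x\sim N(0,T),\qquad T=vv^\top+\tau(I-vv^\top),\qquad y\mid x\sim N(\ip vx,\sigma^2).
\end{equation}
The excess risk on held-out data is $q(w)=\|w-v\|_T^2$.

\begin{theorem}\label{th:reg}
In the model (\ref{eq:model}) the following hold.
\begin{enumerate}
\item[(a)] For every regularizer, with probability at least $1-C\sqrt{\sigma/\tau}\,e^{-\kappa n\tau/\sigma}$, every $w\in\mathcal P_O$ has $q(w)\ge\kappa\sigma\tau$.
\item[(b)] Let $c_0=\dots=c_t=16\tau(\sigma/\tau)^{1/(t+2)}$. With probability at least $1-C/n$,
\[
q(w^{(t)})\le C(t+1)^2\tau^2(\sigma/\tau)^{2/(t+2)}+C\sigma^2\log n/n.
\]
\item[(c)] With probability at least $1-C/n$, for every $0<\epsilon\le\tau^2$ the constant-tolerance scheme has a round $t$ with
\[
q(w^{(t)})\le C\tau^2\log^2(\sigma/\tau)+C\sigma^2\log n/n.
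\]
\end{enumerate}
\end{theorem}

Part (b) with $t=0$ shows that (a) is sharp. Take $\sigma=1$ and $\tau=n^{-1/2}$. The best regularizer then has rate exactly $n^{-1/2}$, while $t$ rounds give $n^{-(t+1)/(t+2)}$ and part (c) gives $\log^2n/n$. Take instead $\sigma=1/\tau=n^{1/4}$. Then no regularizer is consistent, while self-distillation has risk $O(\log^2n/\sqrt n)$.

\subsection{Classification and the Cross-Entropy Loss}

Let $x\sim N(0,I+vv^\top)$ and $y\in\{\pm1\}$. In this subsection
\begin{equation}\label{eq:loss}
L(w)=\Psi(w)-\ip bw,\qquad\Psi(w)\triangleq\frac1n\sum_k\psi(\ip w{x_k}).
\end{equation}
The choice $\psi(z)=z^2/2$ gives the square loss. The choice $\psi(z)=\log\cosh z$ gives the cross-entropy of the logistic model $\E[y\mid x]=\tanh\ip wx$. Each round of self-distillation minimizes (\ref{eq:loss}) plus $\frac c2\|w\|^2$. After round zero, the labels are the teacher's soft predictions $\psi'(\ip{w^{(t-1)}}{x_k})$.

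First, no regularizer can extract the direction $v$ unless the plain average $b$ already points toward it.

\begin{proposition}\label{pr:cos}
Let $0<\delta<1$ and $n\ge C_\delta d$. Use either loss and any labels, chosen independently of $O$, with $b\neq0$. For every regularizer, with probability at least $1-C_\delta e^{-d/C_\delta}$, every $w\in\mathcal P_O$ with $e^{-d}\le\|w\|\le e^d$ satisfies
\begin{equation}
|\cos(w,v)|\le4|\cos(b,v)|+\delta.
\end{equation}
\end{proposition}

The wide bounds on $\|w\|$ stop a regularizer from offering the oracle infinitely many guesses at ever smaller or larger scales.

Now let $f^*(x)=\operatorname{sign}\ip vx$, and draw the samples independently with
\begin{equation}
\E[y\mid x]=\lambda(x)f^*(x),\qquad\gamma\le\lambda(x)\le1,\qquad0<\gamma\le1/4.
\end{equation}
This is bounded (Massart) noise, and $f^*$ is the Bayes classifier. The noise is \emph{uniform} if $\lambda\equiv\gamma$. With $\rho=\cos(w,v)$, the error on clean test labels is
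\begin{equation}\label{eq:err}
\err(w)\triangleq\Pr\big(\operatorname{sign}\ip wx\ne f^*(x)\big)=\frac1\pi\arccos\frac{\sqrt2\rho}{\sqrt{1+\rho^2}}.
\end{equation}
The power iteration identified in \cite{MFB} finds $v$ under either loss.

\begin{proposition}\label{pr:sd}
Let $0<\delta<1$. Suppose that $n\ge C_\delta d/\gamma^2$, or that the noise is uniform and $n\ge C_\delta(d+\gamma^{-2})$. Use a constant multiplier $c\ge30$ for the square loss, or $c\ge C_\delta d/\gamma$ for cross-entropy. With probability at least $1-\delta$, every $t\ge C_\delta\log(1/\gamma)$ satisfies
\[
\err(w^{(t)})\le\delta,\qquad\gamma(4c)^{-t-1}\le\|w^{(t)}\|\le1.
\]
\end{proposition}

Together the two propositions give the separation.

\begin{theorem}\label{th:class}
Let $0<\delta<1/4$ and $d\ge C_\delta$, and use either loss. Consider either of these settings:
\begin{enumerate}
\item[(a)] uniform noise, with $C_\delta(d+\gamma^{-2})\le n\le d/(C_\delta\gamma^2)$;
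\item[(b)] the bounded noise (\ref{eq:massart}), whose $\gamma$ depends only on $\delta$, with any $n\ge C_\delta d$.
\end{enumerate}
For every regularizer, the following holds with probability at least $1-\delta$. Self-distillation as in Proposition~\ref{pr:sd} has error at most $\delta$, while every $w\in\mathcal P_O$ with $e^{-d}\le\|w\|\le e^d$ has error at least $1/2-\delta$.
\end{theorem}

In (a), self-distillation succeeds with order $d+\gamma^{-2}$ samples, and regularization still fails at order $d\gamma^{-2}$. In (b) there is no upper limit on $n$. Convex losses were known to fail under bounded noise \cite{DGT}. Part (b) shows that no penalty repairs this failure, although retraining with the same loss does.

\subsection{Self-Distillation versus Early Stopping}

Early stopping does not help in Theorem~\ref{th:class} either. Run gradient descent on the square loss (\ref{eq:loss}) from zero, with step $\alpha\le1/\|\Sigma\|$. After $N\ge1$ steps it returns $g(\Sigma)b$, where $g(s)=\alpha\sum_{j<N}(1-\alpha s)^j$ is positive and nonincreasing on the spectrum. For the top eigenvector $e$ of $\Sigma$, this gives $|\cos(g(\Sigma)b,e)|\le|\cos(b,e)|$. In both settings $e$ is close to $v$ and $\cos(b,v)$ is small, so every iterate is near chance.

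\section{Illustrative Example}\label{sec:example}

A strict gain already appears in classical smoothing. In the setting of Theorem~\ref{th:fixed}, let the nonzero eigenvalues of $\Sigma$ be $j^{-p}$ for $j=1,\dots,n$, with $p>1$. The exponent $p=4$ is the decay for the cubic spline example of \cite{MFB}. Let $w^*\ne0$ have finitely many nonzero eigen-coordinates, which do not depend on $n$.

Use $N$ fits, each with multiplier $c/N$. They multiply the $j$th coordinate of the labels by $(1+cj^p/N)^{-N}$. As $c\to0$ and $nc^{1/p}\to\infty$, a Taylor expansion of the bias and a Riemann sum for the variance give the risk
\[
(1+o(1))\Big(c^2\sum_jj^p(w^*_j)^2+\frac{\sigma^2}{n}I_Nc^{-1/p}\Big),\qquad I_N\triangleq\int_0^\infty(1+z^p/N)^{-2N}dz.
\]
Outside this range of $c$ the risk does not tend to zero. The optimal risk is therefore proportional to $(I_N/n)^{2p/(2p+1)}$, and $I_N$ strictly decreases in $N$.

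By Theorem~\ref{th:fixed}, the case $N=1$ is asymptotically optimal among all regularizers. The ratio of the risk of self-distillation to that of the best regularizer thus tends to $(I_N/I_1)^{2p/(2p+1)}$.
\begin{center}
\begin{tabular}{c|cc}
 & one round ($N=2$) & many rounds ($N\to\infty$)\\\hline
$p=2$ & 0.906 & 0.835\\
$p=4$ & 0.959 & 0.924
\end{tabular}
\end{center}

\section{Conclusion}

Without knowledge of the orientation of the problem, no regularizer improves on the ridge curve. Self-distillation improves on it by a constant factor in classical smoothing and by a power of $n$ in high-dimensional regression. Under label noise it can move from chance to the Bayes classifier. The dependence of the equivalent kernel of \cite{MFB} on the training inputs is therefore essential. The students receive no new data, but they use information in the inputs that a single regularized fit cannot reach.

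Our results concern a fixed finite-dimensional feature space. They do not cover networks whose features change during training, and they do not say that self-distillation is the only way past the barrier. It remains open whether Theorem~\ref{th:exact} has an exact analogue for cross-entropy or for several outputs.

\begin{thebibliography}{99}
\bibitem{AT} R. Adler and J. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem{BSV} G. Blekherman, G. Smith and M. Velasco. Sums of squares and varieties of minimal degree. \emph{J. Amer. Math. Soc.}, 2016.
\bibitem{CM} M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.}, 2022.
\bibitem{DPR} H. Dang, P. Patil and A. Rinaldo. Optimal unconstrained self-distillation in ridge regression: strict improvements, precise asymptotics, and one-shot tuning. arXiv:2602.17565.
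\bibitem{DS} R. Das and S. Sanghavi. Understanding self-distillation in the presence of label noise. \emph{ICML}, 2023.
\bibitem{DFKL} A. Dauber, M. Feder, T. Koren and R. Livni. Can implicit bias explain generalization? Stochastic convex optimization as a case study. \emph{NeurIPS}, 2020.
\bibitem{DSz} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, 2001.
\bibitem{DFKU} P. Dhillon, D. Foster, S. Kakade and L. Ungar. A risk comparison of ordinary least squares vs ridge regression. \emph{JMLR}, 2013.
\bibitem{DGT} I. Diakonikolas, T. Gouleakis and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. \emph{NeurIPS}, 2019.
\bibitem{Dic} L. Dicker. Ridge regression and asymptotic minimax estimation over spheres of growing dimension. \emph{Bernoulli}, 2016.
\bibitem{BAN} T. Furlanello, Z. Lipton, M. Tschannen, L. Itti and A. Anandkumar. Born again neural networks. \emph{ICML}, 2018.
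\bibitem{GM} M. Gromov and V. Milman. A topological application of the isoperimetric inequality. \emph{Amer. J. Math.}, 1983.
\bibitem{HVD} G. Hinton, O. Vinyals and J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531.
\bibitem{JC} H. Jeong and H. W. Chung. Rethinking self-distillation: label averaging and enhanced soft label refinement with partial labels. \emph{ICLR}, 2025.
\bibitem{KSS} S. Kale, A. Sekhari and K. Sridharan. SGD: the role of implicit regularization, batch-size and multiple-epochs. arXiv:2107.05074.
\bibitem{LMS} R. Lecoiu, D. Mukherjee and P. Sur. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.
\bibitem{Mec} E. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{MFB} H. Mobahi, M. Farajtabar and P. Bartlett. Self-distillation amplifies regularization in Hilbert space. \emph{NeurIPS}, 2020.
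\bibitem{MS} J. Mor\'e and D. Sorensen. Computing a trust region step. \emph{SIAM J. Sci. Stat. Comput.}, 1983.
\bibitem{Ng} A. Ng. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. \emph{ICML}, 2004.
\bibitem{PDO} D. Pareek, S. Du and S. Oh. Understanding the gains from repeated self-distillation. \emph{NeurIPS}, 2024.
\bibitem{TYR} B. Tan, A. Yang and C. Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WBKLY} J. Wu, P. Bartlett, S. Kakade, J. Lee and B. Yu. Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv:2509.17251.
\end{thebibliography}

\appendix
\section{Standard Tools}

Besides textbook inequalities, we use the following four results.
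\begin{enumerate}
\item[(T1)] Let $O$ be uniform on $SO(d)$ or on its other coset in the orthogonal group. If $F$ is $1$-Lipschitz in the Frobenius norm, then $\Pr(F\ge\E F+z)\le e^{-(d-2)z^2/24}$ for $z>0$ \cite[Theorem 5.17]{Mec}.
\item[(T2)] If two separable Gaussian processes have the same mean function, and the increments of the first have no larger variances than those of the second, then the first has no larger expected supremum (Sudakov--Fernique, \cite[Theorem 2.2.3]{AT}).
\item[(T3)] For $n\le N$, the singular values of an $n\times N$ standard Gaussian matrix lie within $\sqrt n+z$ of $\sqrt N$ with probability at least $1-2e^{-z^2/2}$ \cite[Theorem II.13]{DSz}.
\item[(T4)] For $n\ge d+z$ samples from $N(0,T)$, we have $\|\Sigma-T\|\le C\|T\|\sqrt{(d+z)/n}$ with probability at least $1-2e^{-z}$ \cite[Section 4.7]{Ver}.
\end{enumerate}

\section{Proofs}

\begin{proof}[\bfseries Proof of Theorem~\ref{th:exact}]
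Let $V=\operatorname{span}(e_1,\dots,e_m)$, with orthogonal projection $P_V$, and put $u=P_V\hat w_O$.

\emph{Step 1: reduction to $V$.} The reflection $J=2P_V-I$ satisfies $J\Sigma J=\Sigma$ and $Jb=b$. So $O$ and $OJ$ give the learner the same objective, and $\hat w_{OJ}=J\hat w_O$. Since $OJ$ is uniform and $q$ is convex,
\[
\E q(\hat w_O)=\tfrac12\E\big[q(\hat w_O)+q(J\hat w_O)\big]\ge\E q(u).
\]
If $b=0$, then $u=0=w_c$ and we are done. Otherwise $V\subset\operatorname{range}\Sigma\subset\operatorname{range}T$, so $T$ is positive definite on $V$. We may thus assume $\E\|u\|^2<\infty$, since otherwise $\E q(u)=\infty$.

\emph{Step 2: no fixed rotation lowers the expected loss.} Let $\Phi(O)=\inf_\omega[L(O^\top\omega)+R(\omega)]$ be the optimal value. It is finite by assumption, and it is measurable as an infimum of continuous functions of $O$. Let $Q$ be orthogonal and equal to the identity on $V^\perp$. Using $Q\hat w_O$ as a candidate in the problem with orientation $OQ^\top$ gives
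\[
\Phi(OQ^\top)-\Phi(O)\le L(Q\hat w_O)-L(\hat w_O)=L(Qu)-L(u)\triangleq Z.
\]
The equality holds because $V$ is invariant under $\Sigma$ and contains $b$. The variable $Z$ is integrable. Let $\Phi_N$ be $\Phi$ clipped to $[-N,N]$. Then $\Phi_N(OQ^\top)-\Phi_N(O)$ has mean zero, is at most $\max(Z,0)$, and converges as $N\to\infty$ to a limit at most $Z$. Fatou's lemma gives $\E Z\ge0$.

Take $Q=\exp(z(e_ie_j^\top-e_je_i^\top))$. The smooth function $z\mapsto\E L(Qu)$ is minimized at $z=0$, so its derivative vanishes there. With $u_i=\ip u{e_i}$, this says
\begin{equation}\label{eq:ward}
\E W_{ij}(u)=0,\qquad W_{ij}(u)\triangleq(\beta_i-s_iu_i)u_j-(\beta_j-s_ju_j)u_i.
\end{equation}

\emph{Step 3: a sum of squares.} Let $P(c)=\prod_i(s_i+c)$. For $k=1,2$, let $\pi_k$ send a polynomial $f$ of degree at most $k$ on $V$ to $P(c)^kf(w_c)$. The image is a polynomial in $c$ of degree at most $km$.

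The map $\pi_1$ sends $1$ to $P$ and $u_i$ to $\beta_iP/(s_i+c)$. Evaluating at the points $-s_i$ shows that these $m+1$ images are independent, so $\pi_1$ is bijective. Since $\pi_2(\ell\ell')=\pi_1(\ell)\pi_1(\ell')$ for affine $\ell,\ell'$, the map $\pi_2$ is surjective. Its kernel therefore has dimension
\[
\binom{m+2}2-(2m+1)=\binom m2.
\]
On the ridge curve $\beta_i-s_iu_i=cu_i$, so every $W_{ij}$ is in the kernel. The $W_{ij}$ with $i<j$ are independent, because their quadratic parts are $(s_j-s_i)u_iu_j$. Hence they span the kernel.

Let $q^*=\inf_cq(w_c)$. The univariate polynomial $\pi_2(q|_V-q^*)$ is nonnegative on $\R$, so it is a sum of two squares of polynomials of degree at most $m$. Write these as $\pi_1(\ell_1)$ and $\pi_1(\ell_2)$. There are then constants $a_{ij}$ such that, identically on $V$,
\[
q-q^*=\ell_1^2+\ell_2^2+\sum_{i<j}a_{ij}W_{ij}.
\]
Evaluating at $u$ and using (\ref{eq:ward}) gives $\E q(u)\ge q^*$.
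\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{th:fixed}]
In this proof, list the positive eigenvalues of $\Sigma$ with multiplicity as $s_1\ge s_2\ge\cdots$, and use coordinates in a corresponding orthonormal eigenbasis. Put $\theta_i=\sqrt{s_i}\,w_i^*$ and $\nu=\sigma/\sqrt n$. For a standard Gaussian vector $\xi$,
\[
q(w_c)=F(c,\xi)\triangleq\sum_i\frac{(s_i\nu\xi_i-c\theta_i)^2}{(s_i+c)^2}.
\]
For $c>0$ we have $F(-c,\xi)\ge F(c,-\xi)$, because the numerators agree and $|s_i-c|\le s_i+c$.

For $c\ge0$, put $h_i=s_i/(s_i+c)$, $B(c)=\sum_i(1-h_i)^2\theta_i^2$ and $G(c)=\sum_ih_i(1-h_i)\theta_i\xi_i$. For $0<\delta\le1$,
\begin{equation}\label{eq:dev}
(1-\delta)\E F(c,\xi)-F(c,\xi)=\nu^2\sum_ih_i^2(1-\delta-\xi_i^2)+\big[2\nu G(c)-\delta B(c)\big].
\end{equation}
Since $1\ge h_1^2\ge h_2^2\ge\cdots$, summation by parts bounds the first term by $\nu^2\max_{k\ge0}S_k$, where $S_k=\sum_{i\le k}(1-\delta-\xi_i^2)$. We have $\E e^{\delta(1-\xi_i^2)}=e^\delta(1+2\delta)^{-1/2}\le e^{\delta^2}$, so $e^{\delta S_k}$ is a supermartingale. Hence $\Pr(\max_kS_k\ge z)\le e^{-\delta z}$ and $\E\max_kS_k\le1/\delta$.

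For $h,h'\in[0,1]$,
\[
\big(h(1-h)-h'(1-h')\big)^2\le(h-h')^2\le|(1-h)^2-(1-h')^2|.
\]
All the $h_i$ decrease in $c$, so $\E(G(c)-G(c'))^2\le|B(c)-B(c')|$. Compare $G(c)$ with a Brownian motion $W$ at time $B(c)$. By (T2), the bracket in (\ref{eq:dev}) has expected supremum at most $\E\sup_{z\ge0}(2\nu W_z-\delta z)=2\nu^2/\delta$. That supremum is nonnegative, as $c=0$ shows.

Thus $F(c,\xi)\ge(1-\delta)r^*-D(\xi)$ for all $c\ge0$, where $D\ge0$ and $\E D\le3\nu^2/\delta$. For all real $c$ it follows that $F(c,\xi)\ge(1-\delta)r^*-D(\xi)-D(-\xi)$. Applying Theorem~\ref{th:exact} conditionally on $y$ gives
\[
\E q(\hat w_O)\ge(1-\delta)r^*-6\nu^2/\delta.
\]
If $r^*>6\nu^2$, take $\delta=\nu\sqrt{6/r^*}$ and use $2\sqrt6<5$. Otherwise the claimed bound is nonpositive.
\end{proof}

\begin{proof}[\bfseries Proof of Proposition~\ref{pr:ex}]
Split $\mathcal A$ into at most $M+1$ pieces, on each of which any two values of $L$ differ by less than $\Delta$. Fix one piece $\mathcal A'$, and condition on $\det O$. For $I\subset\R$, let $E_I$ be the set of $O$ in this coset for which some $w\in\mathcal P_O\cap\mathcal A'$ has $R(Ow)\in I$.

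Let $\rho\in\R$, $O\in E_{[\rho,\infty)}$ and $O'\in E_{(-\infty,\rho]}$, with witnesses $w$ and $w'$. We claim that $\|O'-OQ\|>\eta$. If not, $Q'=O^\top O'$ is within $\eta$ of $Q$, and $\tilde w=Q'w'$ satisfies
\[
R(O\tilde w)=R(O'w')\le\rho\le R(Ow),\qquad L(\tilde w)\le L(w')-\Delta<L(w).
\]
This contradicts $w\in\mathcal P_O$.

So $E_{[\rho,\infty)}Q$ and $E_{(-\infty,\rho]}$ lie in the same coset, at Frobenius distance at least $\eta$. Let $F$ be the distance to the second set, truncated at $\eta$. It equals $\eta$ on the first set and $0$ on the second. On one of them $F$ differs from its mean by at least $\eta/2$. By (T1) and invariance,
\begin{equation}\label{eq:dich}
\min\big\{\Pr(E_{(-\infty,\rho]}),\ \Pr(E_{[\rho,\infty)})\big\}\le p\triangleq e^{-(d-2)\eta^2/96}\quad\text{for every }\rho.
\end{equation}
Let $\rho_0\in[-\infty,\infty]$ be the supremum of the $\rho$ with $\Pr(E_{(-\infty,\rho]})\le p$. Outer probability is continuous along increasing unions. Hence $E_{(-\infty,\rho_0)}$ has probability at most $p$, and by (\ref{eq:dich}) so does $E_{(\rho_0,\infty)}$. If $\rho_0$ is finite, $E_{\{\rho_0\}}$ lies in both sets of (\ref{eq:dich}) at $\rho=\rho_0$. Thus $\Pr(E_\R)\le3p$. Summing over the pieces finishes the proof.
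\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{th:path}]
The case $\Lambda=0$ is trivial, so rescale to $r=\Lambda=1$. Round the eigenvalues of $\Sigma$ down to multiples of $\eta$. This gives a matrix $\tilde\Sigma$ with at most $2/\eta$ eigenspaces, and a loss $\tilde L$. On the unit ball $|L-\tilde L|\le\eta$, and both losses are $2$-Lipschitz. The function $\mu(\rho)=\min_{\|u\|=\rho}\tilde L(u)$ is $2$-Lipschitz on $[0,1]$.

From each eigenspace of $\tilde\Sigma$ choose a unit vector, along the component of $b$ if that component is nonzero. Let $V_0$ be their span, enlarged by one eigenvector if needed to make $\dim V_0\ge2$. The minimum $\mu(\rho)$ is attained in $V_0$. Indeed, turning each eigenspace component of $u$ onto the chosen vector does not increase $\tilde L(u)$.

\emph{Step 1: a family of subspaces.} We build a tree of $\tilde\Sigma$-invariant subspaces, with root $V_0$ and depth $H=\lceil\eta^{-2}\rceil$. At a node $V$ of depth less than $H$, fix an $\eta$-net of its unit ball with at most $(3/\eta)^{\dim V}$ points. For each net point $u_0$, choose a subgradient $g$ of $q$ at $u_0$. The corresponding child $V'$ is the smallest invariant subspace containing $V$ and $g$. Each level adds at most $2/\eta$ dimensions. The number of pairs $(V,u_0)$ is therefore at most $H(3/\eta)^{2H^2/\eta}\le\exp(C\eta^{-6})$. The tree does not depend on $O$.

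Given $\|w\|\le1$, descend the tree, at each node taking a net point $u_0$ nearest to $u=P_Vw$. The $H$ increments $P_{V'}w-P_Vw$ are orthogonal, so one of them has norm at most $\eta$. At that node, since $g\in V'$ and $\|g\|\le1$,
\begin{equation}\label{eq:shadow}
q(w)\ge q(u_0)+\ip g{u-u_0}+\ip g{P_{V'}w-u}\ge q(u)-3\eta.
\end{equation}

\emph{Step 2: exclusion of bad pairs.} Call $(V,u_0)$ bad if $\tilde L(u_0)>\mu(\|u_0\|)+10\eta$. For a bad pair, let $\mathcal A=\{w:\|w\|\le1,\ \|P_Vw-u_0\|\le\eta\}$. Choose $Q\in SO(d)$ that is the identity on $V^\perp$ and has $\tilde L(Qu_0)=\mu(\|u_0\|)$. Since $V$ is invariant and contains $b$, every $w\in\mathcal A$ satisfies
\[
\tilde L(Qw)-\tilde L(w)=\tilde L(QP_Vw)-\tilde L(P_Vw)\le-6\eta.
\]
Hence $L(Q'w)\le L(w)-2\eta$ for orthogonal $Q'$ within $\eta$ of $Q$. Proposition~\ref{pr:ex} applies with $M=2/\eta$. Since $\eta^2d\ge C\eta^{-6}$, a union bound shows that $\mathcal P_O$ avoids all these sets with probability at least $1-e^{-\kappa\eta^2d}$.

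On this event, the pair in (\ref{eq:shadow}) is not bad when $w\in\mathcal P_O$. So $\tilde L(u)\le\mu(\|u\|)+14\eta$. Returning from $\tilde L$ to $L$ costs at most $2\eta$.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{th:reg}]
In an orthonormal basis starting with $v$, we have $X=[z,\sqrt\tau Z]$ and $y=z+\sigma\zeta$, where $z$, $Z$ and $\zeta$ have independent standard Gaussian entries. Write $w_v=\ip wv$, and $w_\perp$ for the component of $w$ orthogonal to $v$. By (T3), with probability at least $1-Ce^{-\kappa n}$,
\[
\|z\|^2,\|\zeta\|^2\in[n/2,2n],\qquad\text{all }n\text{ singular values of }Z\text{ lie in }[\sqrt n/2,4\sqrt n].
\]
We work on this event. It gives $\|w\|_\Sigma\le5\|w\|_T\le5\|w\|$ for all $w$.

\emph{Part (a).} Write $\sigma X^\top\zeta/n=\alpha v+\beta u$, where $u\perp v$ is a unit vector and $\beta>0$. Then
\[
L(w)=L(v)+\|w-v\|_\Sigma^2-2\ip{\alpha v+\beta u}{w-v},\qquad\sigma\sqrt\tau/3\le\beta\le6\sigma\sqrt\tau.
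\]
Fix $\delta=10^{-4}$. Given $z$, the variable $\alpha$ is a centered Gaussian with variance at most $2\sigma^2/n$. So $|\alpha|\le\delta\sqrt{\sigma\tau}$ except with probability $2e^{-\kappa n\tau/\sigma}$.

Let $\mathcal A=\{w:q(w)\le\delta^2\sigma\tau\}$. For $w\in\mathcal A$,
\[
|w_v-1|\le\delta\sqrt{\sigma\tau}\le\delta,\qquad\|w_\perp\|\le\delta\sqrt\sigma,\qquad\|w\|\le2\sqrt\sigma.
\]
Let $Q$ rotate $v$ toward $u$ by the angle $\phi=\delta\sqrt\tau$, and put $\eta=\phi/(10\sqrt\sigma)$. If $\|Q'-Q\|\le\eta$, then $h=Q'w-w$ satisfies
\[
\|h\|\le3\delta\sqrt{\sigma\tau},\qquad\ip hu\ge(1-\delta)\sin\phi-\delta\sqrt\sigma\,\phi^2/2-\phi/5\ge\phi/2.
\]
Therefore
\begin{align*}
L(w+h)-L(w)&\le2\|w-v\|_\Sigma\|h\|_\Sigma+\|h\|_\Sigma^2+2|\alpha|\|h\|-2\beta\ip hu\\
&\le(150+225+6)\delta^2\sigma\tau-\delta\sigma\tau/3\ \le\ -\delta\sigma\tau/4.
\end{align*}
On $\mathcal A$ the loss varies by at most $C\sigma^{3/2}\tau^{1/2}$. Apply Proposition~\ref{pr:ex} with $\Delta=\delta\sigma\tau/4$ and $M=C\sqrt{\sigma/\tau}$, noting that $\eta^2d\ge\kappa n\tau/\sigma$.

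\emph{A bound for any multipliers.} Let $s_1\ge\dots\ge s_n$ be the eigenvalues of $XX^\top/n=zz^\top/n+\tau ZZ^\top/n$. By Weyl's inequalities, $s_1\ge1/2$ and $s_2,\dots,s_n\in[\tau/4,16\tau]$. Let $e$ be a top unit eigenvector of $\Sigma$, and put $a=Xe/\sqrt{ns_1}$. From $s_1e_\perp=\sqrt\tau Z^\top Xe/n$ we get $\|e_\perp\|^2\le32\tau$. So the component of $v$ orthogonal to $e$ has squared norm at most $32\tau$. It follows that
\begin{equation}\label{eq:bulk}
\|p\|_T^2\le33\tau\|p\|^2\quad\text{for every }p\perp e.
\end{equation}

Let $\sqrt n\,B_t$ be the norm of the component of $\mathbf y_t$ orthogonal to $a$. Then
\begin{equation}\label{eq:B}
B_0\le3\sigma,\qquad B_{t+1}\le\frac{B_t}{1+c_t/(16\tau)}.
\end{equation}
The model $w^{(t)}$ lies in the range of $\Sigma$. Hence the component of $w^{(t)}-v$ orthogonal to $e$ has norm at most $2B_{t+1}/\sqrt\tau+\sqrt{32\tau}$. Along $e$,
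\[
\ip{w^{(t)}}e=\Big(\ip ve+\frac{\sigma\ip a\zeta}{\sqrt{ns_1}}\Big)\prod_{i\le t}\frac{s_1}{s_1+c_i},
\]
and the product lies between $\max(0,1-2\sum_{i\le t}c_i)$ and $1$. The variable $\ip a\zeta$ is standard Gaussian, so its square is at most $2\log n$ except with probability $2/n$. With (\ref{eq:bulk}), we obtain for all $t$ and all positive multipliers simultaneously
\begin{equation}\label{eq:master}
\sqrt{q(w^{(t)})}\le2\sum_{i\le t}c_i+12B_{t+1}+33\tau+2\sigma\sqrt{\log n/n}.
\end{equation}

\emph{Part (b).} By (\ref{eq:B}), the stated multipliers give $B_{t+1}\le3\tau(\sigma/\tau)^{1/(t+2)}$. Substitute this in (\ref{eq:master}).

\emph{Part (c).} Given $X$, the component of $y$ orthogonal to $a$ is Gaussian with covariance $\sigma^2I_{n-1}$. By Anderson's inequality, $B_0>1/5\ge2\tau$ except with probability $Ce^{-\kappa n}$.

As long as $B_i>2\tau$ we have $\|\mathbf y_i\|^2>n\epsilon$, so $\|\mathbf y_i-\mathbf y_{i+1}\|^2=n\epsilon$. Each round multiplies every eigen-coordinate by a factor in $[0,1]$, so $\|\mathbf y_{i+1}\|^2\le\|\mathbf y_i\|^2-n\epsilon$. Thus there is a first $t$ with $B_{t+1}\le2\tau$. For $i\le t$,
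\[
\frac{c_i}{c_i+16\tau}B_i\le\sqrt\epsilon\le\tau.
\]
This gives $c_i\le16\tau$, and then $B_{i+1}\le e^{-c_i/(32\tau)}B_i$ by (\ref{eq:B}). Since $B_t>2\tau$,
\[
\sum_{i\le t}c_i\le16\tau+32\tau\log\frac{3\sigma}{2\tau}.
\]
Substituting in (\ref{eq:master}) completes the proof.
\end{proof}

\begin{proof}[\bfseries Proof of Proposition~\ref{pr:cos}]
Let $g\sim N(0,1)$ and $S(r)=\E\psi(rg)$. This equals $r^2/2$ for the square loss, and it is within constant factors of $\min(r,r^2)$ for cross-entropy. In both cases $S$ is increasing and $S(2r)\le4S(r)$. The allowed norms are covered by $Cd$ shells $\{r/2\le\|w\|\le r\}$. By a union bound it suffices to treat one shell.

\emph{Step 1: uniform approximation.} Let $\bar\Psi=\E\Psi$. By (T4), $\|\Sigma\|\le3$ except with probability $2e^{-d}$. We have $|\psi'(z)|\le|z|$, and for cross-entropy also $|\psi'|\le1$. So $\Psi$ and $\bar\Psi$ are $CS(r)/r$-Lipschitz on the ball of radius $r$. For fixed $w$ in this ball, $\psi(\ip wx)/S(r)$ has subexponential norm at most $C$. Apply Bernstein's inequality on a $\kappa\delta^2r$-net of size $(C/\delta^2)^d$. For $n\ge C_\delta d$ this gives, except with probability $Ce^{-d}$,
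\begin{equation}\label{eq:unif}
\sup_{\|w\|\le r}|\Psi(w)-\bar\Psi(w)|\le\delta^2S(r)/48.
\end{equation}
These events do not involve the labels.

\emph{Step 2: a rotation that lowers the loss.} Put $\rho_0=|\cos(b,v)|$. We may assume $\rho_0\le1/4$. Write $b=\alpha v+\beta u$ with a unit vector $u\perp v$, so that $|\alpha|=\rho_0\|b\|$ and $\beta\ge0.96\|b\|$. Let $w$ be in the shell, with $\rho=|\cos(w,v)|\ge4\rho_0+\delta$. Rotate it in the plane of $v$ and $u$ to the point $w'$ with coordinates $w'_v=0$ and $w'_u=(w_v^2+w_u^2)^{1/2}$. Since $w'_u-w_u\ge w_v^2/(2\|w\|)$,
\[
\ip b{w'-w}\ge\|b\|\|w\|(0.48\rho^2-\rho_0\rho)\ge\delta^2r\|b\|/10.
\]
Convexity and $\psi(0)=0$ give $S(ar)\ge aS(r)$ for $a\ge1$. Hence
\[
\bar\Psi(w)-\bar\Psi(w')=S\big(\sqrt{1+\rho^2}\,\|w\|\big)-S(\|w\|)\ge\delta^2S(r)/12.
\]
With (\ref{eq:unif}) and $\Lambda=S(r)+r\|b\|$, we conclude that $L(w')\le L(w)-\delta^2\Lambda/24$.

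\emph{Step 3: exclusion.} The loss is $C\Lambda/r$-Lipschitz on the ball. Put $\eta=\kappa\delta^2$ with $\kappa$ small. Sort the points $w$ of Step 2 into $C/\eta$ classes, by rounding the angle of their rotation to a grid of mesh $\eta$. On each class Proposition~\ref{pr:ex} applies, with the rotation by the grid angle, $\Delta=\delta^2\Lambda/48$ and $M=C/\delta^2$. A union bound over classes and shells finishes the proof.
\end{proof}

\begin{proof}[\bfseries Proof of Proposition~\ref{pr:sd}]
Let $\delta'\le10^{-2}$ be small in terms of $\delta$, and let $e$ be the top unit eigenvector of $\Sigma$ with $\ip ev\ge0$. We use (T4), the Davis--Kahan theorem, and the inequalities of Chebyshev and Markov. With probability at least $1-\delta/2$:
\begin{itemize}
\item the top eigenvalue of $\Sigma$ lies in $[1.9,2.1]$ and the others lie in $[0.9,1.1]$;
\item $\|e-v\|\le\delta'$ and $(\sup\lambda)\|e-v\|\le\delta'\gamma$;
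\item $\frac1n\sum_k|\ip v{x_k}|\ge1$ and $K\triangleq\frac1n\sum_k\|x_k\|^4\le Cd^2/\delta$.
\end{itemize}
Given such inputs, $\ip be$ has mean at least $\gamma-2\delta'\gamma$ and variance at most $2.1/n$. So $\ip be\ge\gamma/2$ except with probability $\delta/2$. Also $\|b\|\le2$.

The optimality condition of round $t$ is
\[
cw^{(t)}+\nabla\Psi(w^{(t)})=b_t,\qquad b_0=b,\qquad b_t=\nabla\Psi(w^{(t-1)}).
\]
We have $\ip{\nabla\Psi(w)}w\ge0$ and $\|\nabla\Psi(w)\|\le2.1\|w\|$. Hence $\|b_t\|/(2c)\le\|w^{(t)}\|\le\|b_t\|/c$, and the norms $\|w^{(t)}\|$ decrease from at most $2/c$.

For the square loss $\nabla\Psi(w)=\Sigma w$. For cross-entropy, $|\tanh z-z|\le|z|^3$ gives $\|\nabla\Psi(w)-\Sigma w\|\le K\|w\|^3$. By the choice of $c$, in both cases every iterate satisfies
\begin{equation}\label{eq:lin}
\|\nabla\Psi(w)-\Sigma w\|\le\varepsilon\|w\|,\qquad\varepsilon\triangleq\delta'\gamma^2/300.
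\end{equation}
In particular $\|b_t\|\ge\|w^{(t-1)}\|/2$, which gives the stated bounds on the norms.

For $\ip pe>0$, let $\theta(p)$ be the tangent of the angle between $p$ and $e$. Multiplication by $\Sigma$ scales $\theta$ by at most $0.58$, and multiplication by $(\Sigma+cI)^{-1}$ scales it by at most $1.1$. If $\theta(p)\le5/\gamma$ and $\|p'-p\|\le3\varepsilon\|p\|$, then $\ip{p'}e>0$ and
\[
\theta(p')\le\theta(p)+6\varepsilon(1+\theta(p))^2\le\theta(p)+\delta'.
\]
By (\ref{eq:lin}), $p'=(\Sigma+cI)w^{(t)}$ is within $3\varepsilon\|p\|$ of $p=b$ when $t=0$, and of $p=\Sigma w^{(t-1)}$ when $t\ge1$. Since $\theta(b)\le4/\gamma$, induction gives $\theta(w^{(t)})\le5/\gamma$ for all $t$, and
\[
\theta(w^{(t)})\le\tfrac23\theta(w^{(t-1)})+1.1\delta'.
\]
So $\theta(w^{(t)})\le5\delta'$ for $t\ge C_\delta\log(1/\gamma)$. Together with $\|e-v\|\le\delta'$ and (\ref{eq:err}), this gives $\err(w^{(t)})\le\delta$.
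\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{th:class}]
The claim about self-distillation is Proposition~\ref{pr:sd} with $\delta/3$. By Proposition~\ref{pr:cos} and (\ref{eq:err}), it remains to show that $|\cos(b,v)|\le\kappa\delta$ with probability at least $1-\delta/3$.

\emph{Setting (a).} The variable $\ip bv$ has mean in $[0,2\gamma]$ and variance at most $2/n$. The labels are independent of the input components orthogonal to $v$, so the corresponding component of $b$ is $N(0,I_{d-1}/n)$. With the required probability, $|\ip bv|\le3\gamma$ and $\|b\|\ge\frac12\sqrt{d/n}$. Then $|\cos(b,v)|\le6\gamma\sqrt{n/d}\le6/\sqrt{C_\delta}$.

\emph{Setting (b).} Fix a unit vector $u\perp v$ and put $a=C/\delta$. The variable $g=f^*(x)\ip ux$ is standard Gaussian and independent of $\ip vx$. Define
\begin{equation}\label{eq:massart}
\gamma=\Pr(g\ge a),\qquad\lambda(x)=\gamma+(1-\gamma)\mathbf 1\{g\ge a\}.
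\end{equation}
Then
\[
0\le\E\ip bv=\E\lambda\cdot\E|\ip vx|\le3\gamma,\qquad\E\ip bu=(1-\gamma)\,\E\big[g\mathbf 1\{g\ge a\}\big]\ge a\gamma/2.
\]
Both variables have variance at most $2/n$, and $\gamma$ depends only on $\delta$. For $n\ge C_\delta d$, Chebyshev's inequality gives $|\ip bv|\le4\gamma$ and $\ip bu\ge a\gamma/4$ with the required probability. Hence $|\cos(b,v)|\le16/a\le\kappa\delta$.
\end{proof}

\end{document}
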